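\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Q{\mathbb{Q}}
\newcommand\cA{\mathcal{A}}
\newcommand\cW{\mathcal{W}}
\newcommand\cM{\mathcal{M}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\conv{\operatorname{conv}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Gr{\operatorname{Gr}}
\newcommand\re{\operatorname{Re}}
\newcommand\inte{\operatorname{int}}

\begin{document}
\title{Linear Invariants that Vary Continuously with the System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A stable linear system has an invariant ellipsoid that varies continuously
with its $A$-matrix. We ask how many linear inequalities an invariant polytope
needs in order to do the same. Consider the $n$-dimensional systems whose
eigenvalues $a+\iota b$ all satisfy $a+|b|<0$. Each of them is known to have a
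bounded, origin-symmetric invariant given by $2n$ inequalities. We prove that
if such an invariant must depend continuously on the system throughout this
class, then the least number of inequalities is $n^2/2+O(n^{3/2})$. For every
fixed wider sector of eigenvalues, of half-angle less than $90$ degrees, the
number is $\Theta(n^2)$. The lower bound is topological, and it already holds
for a compact family of symmetric matrices with one fixed spectrum. It needs
widely separated time scales: $O(n\log n)$ inequalities suffice if the
eigenvalues stay in a compact subset of the open left half-plane that does not
depend on $n$.
\end{abstract}

\section{Introduction}

A linear system $\dot x=Ax$ is seldom analyzed alone. Its matrix usually
depends on an operating point or on physical parameters, and one wants an
invariant for each member of a whole family. Ellipsoids are well suited to this
task. The solution of the Lyapunov equation $A^TP+PA=-I$ is a continuous
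function of the stable matrix $A$, so nearby systems receive nearby invariants.

Polytopes have the advantage that one can reason about them in linear
arithmetic. Tiwari~\cite{Tiwari} calls an invariant $\|Fx\|_\infty\le1$, where
$F$ has $s$ rows, a \emph{$2s$ linear invariant} ($2s$-LI), and bounds the
required $s$ in terms of the eigenvalues of $A$. The best case goes back to
Bitsoris and to Kiendl et al.~\cite{Bitsoris,Kiendl}. If every eigenvalue
$a+\iota b$ satisfies $a+|b|<0$, then there is a bounded $2n$-LI, and no
bounded $2s$-LI can be smaller. For a single system in this class, the size
question is thus closed. The invariant is built from a Jordan basis, however,
and it can jump under an arbitrarily small change of $A$.

Can the jumps be avoided, and at what cost in the number of inequalities? To
our knowledge this question has not been studied. Our main result answers it
asymptotically for the class just described. The least $s$ for which bounded
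$2s$-LIs can be chosen continuously, in the Hausdorff metric, satisfies
\[
  \frac{n^2-1}{4}\;\le\; s\;\le\;\frac{n^2}{4}+O(n^{3/2}).
\]
Continuity therefore multiplies the size of the invariant by about $n/4$. For
any fixed sector of half-angle between $45$ and $90$ degrees, the latter
excluded, we determine the order $\Theta(n^2)$ but not the constant.

The lower bound applies to every synthesis procedure. It also differs in kind
from the necessary condition in~\cite{Tiwari}, where oscillation forces the
extra faces. Our hard systems are symmetric and do not oscillate. They have
$\lfloor n/2\rfloor$ widely separated time scales, and the proof shows that the
topological costs of these time scales add up. The upper bound shows that a
careful treatment of colliding eigenvalues costs little more than that.

\section{Preliminaries}

\subsection{Polytopes and Invariants}

We write $|x|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball,
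and $e_1,\dots,e_n$ for the standard basis. For a matrix, $\|\cdot\|_\infty$ is
the induced norm. Compact sets carry the Hausdorff metric. A polytope has
\emph{size} at most $s$ if it is the convex hull of at most $s$ pairs of points
$\pm v$. If such a polytope $K$ has nonempty interior, then $\|\cdot\|_K$
denotes the norm with unit ball $K$.

All invariants in this paper are bounded. Thus a $2s$-LI for $A$ is a set
$\{x:\|Fx\|_\infty\le1\}$, with $F\in\R^{s\times n}$ of rank $n$, that
$e^{\tau A}$ maps into itself for all $\tau\ge0$. Redundant rows are allowed.
The polar of this set is the convex hull $K$ of the rows of $F$ and their
negatives, and $\|Fx\|_\infty=\max_{y\in K}y^Tx$. Invariance is equivalent to
$e^{\tau A^T}K\subseteq K$ for all $\tau\ge0$.

We call $K$ \emph{contractive} for a matrix $M$ if $(I+hM)K\subseteq\inte K$
for some $h>0$. This condition is open in the pair $(M,K)$. Since
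$e^{\tau M}=e^{-\tau/h}e^{(\tau/h)(I+hM)}$, it implies $\|e^{\tau M}\|_K<1$ for
all $\tau>0$. For $M=A^T$ we then get a $2s$-LI, and $\|Fx\|_\infty$ is even a
polyhedral Lyapunov function (PLF): it decreases strictly along nonzero
trajectories.

\subsection{The Continuous Synthesis Problem}

\begin{definition}[Continuous $2s$-LI]
A continuous $2s$-LI on a set $\cA$ of real $n\times n$ matrices is a
continuous map that assigns a $2s$-LI $\{x:\|F_Ax\|_\infty\le1\}$ to each
$A\in\cA$. We write $s(\cA)$ for the least $s$ for which one exists.
\end{definition}

Equivalently, the polar $K_A$ is continuous in $A$, or the function
$\|F_Ax\|_\infty$ is jointly continuous in $(A,x)$. We do not ask that the
matrix $F_A$ be continuous, since the order and the signs of its rows do not
affect the invariant.

For an integer $k\ge2$, let
\[
 \Sigma_k=\{a+\iota b:\ a+|b|\tan(\pi/2k)<0\},
\]
and let $\cA_{n,k}$ be the set of real $n\times n$ matrices with spectrum in
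$\Sigma_k$. These open convex sectors exhaust the open left half-plane, and
$\Sigma_2$ is the sector $a+|b|<0$. Let $\Omega_k\subset\C$ be the regular
polygon whose vertices are the $2k$-th roots of unity. Then $\Sigma_k$ is the
interior of the tangent cone of $\Omega_k$ at the vertex $1$.

\begin{example}
For $0<\epsilon<1$, consider the matrices
\[
 \begin{pmatrix}-1+\epsilon&0\\0&-1-\epsilon\end{pmatrix}
 \qquad\mbox{and}\qquad
 \begin{pmatrix}-1&\epsilon\\ \epsilon&-1\end{pmatrix}.
\]
An eigenbasis gives an axis-parallel rectangle for the first, and a rectangle
turned by $45$ degrees for the second. Both matrices tend to $-I$ as
$\epsilon\to0$. No scaling of the eigenvectors gives the rectangles a common
limit with nonempty interior. \qed
\end{example}

\begin{example}\label{ex:CH}
Suppose $A$ has real eigenvalues $0>-\mu_1\ge\dots\ge-\mu_n$. Put $F_0=I$ and
$F_l=F_{l-1}(I+A/\mu_l)$. Then $F_{l-1}A=\mu_l(F_l-F_{l-1})$, and $F_n=0$ by
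the Cayley--Hamilton theorem. Stacking $F_0,\dots,F_{n-1}$ gives $FA=XF$, where
$X$ is diagonally dominant with negative diagonal. By
\cite[Proposition~4]{Tiwari}, $F$ defines an invariant. The sorted eigenvalues
are continuous in $A$, so $s=n^2$ suffices for stable matrices with real
spectrum. \qed
\end{example}

For constructions we work with polars. An \emph{$s$-selection} on $\cA$ is a
continuous map $M\mapsto K(M)$ such that $K(M)$ has size at most $s$ and is
contractive for $M$. If $\cA$ is closed under transposition, then an
$s$-selection yields a continuous $2s$-LI given by PLFs. We choose small
parameters by the following standard device.

\begin{proposition}\label{prop:small}
Let $Z$ be a metric space, and consider a property of pairs
$(z,\epsilon)\in Z\times(0,\infty)$. Suppose each point of $Z$ has an open
neighborhood $U$ such that the property holds on $U\times(0,\epsilon_U]$ for
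some $\epsilon_U>0$. Then there is a continuous $\epsilon:Z\to(0,\infty)$ such
that the property holds for all $(z,\epsilon(z))$.
\end{proposition}
\begin{proof}
Average the constants $\epsilon_U$ with a partition of unity subordinate to the
sets $U$. The value at $z$ is at most $\epsilon_U$ for some $U$ containing $z$.
\qed
\end{proof}

\section{Motivation and Related Work}

Continuity matters when invariants of different systems are used together. On
a compact family, it guarantees that the Lyapunov function changes by a factor
close to $1$ when the system switches to a nearby mode. This is the usual basis
for analyzing slowly varying and gain-scheduled systems. Wirth~\cite{Wirth}
constructs parameter-dependent Lyapunov norms for parameter-varying systems.
Those norms need not be polyhedral.

The existence and size of a polyhedral invariant for one matrix are treated
in~\cite{Bitsoris,Kiendl,BM,Tiwari}. The case $s=n$ amounts to similarity to a
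diagonally dominant matrix with nonpositive diagonal; see also~\cite{SAC}.
Kousoulidis and Forni~\cite{KF} search numerically for PLFs of a prescribed
size. At the other extreme, one can ask for a single PLF common to a set of
matrices. Its size admits no bound in terms of the dimension~\cite{AJ,MCS}. Our
problem lies between these two settings.

Topology is known to obstruct continuous diagonalization~\cite{GP}. This alone
gives no bound here, because the faces of an invariant need not be aligned with
eigenvectors. The closest precedent for our lower bound is the topological
approach to Dvoretzky's theorem of Gromov, Milman and Makeev, as developed by
Burago, Ivanov and Tabachnikov~\cite[Section~4]{BIT}. There, characteristic
classes show that a continuous choice of a convex body in every $2$-plane of
$\R^n$ includes a nearly round one when $n$ is large. A single moving plane can
force only a size linear in $n$, since one can project the cross-polytope onto
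it. We use $\lfloor n/2\rfloor$ planes at once, and must show that they cannot
save by sharing faces.

Our proofs use several classical ideas: norm minimization over a similarity
class~\cite{KN}, Schur's parametrization of measures on the
circle~\cite{Simon}, the description of time scales of Markov chains by nested
projections~\cite{CWSC}, and the structure of contractive projections in
$\ell_1$~\cite{Douglas}. We prove the versions that we need.

\section{Synthesizing Continuous Linear Invariants}

\begin{theorem}[Sufficient size for a continuous $2s$-LI]\label{thm:upper}
For all integers $n\ge1$, $k\ge2$ and $t\ge1$,
\[
 s(\cA_{n,k})\;\le\;\frac k8\Bigl(1+\frac{2k+8}{t}\Bigr)\Bigl(n+\frac t2\Bigr)^2 ,
\]
and a continuous invariant within this bound can be given by PLFs. For fixed
$k$, the choice $t=\lceil\sqrt n\,\rceil$ gives
$s(\cA_{n,k})\le kn^2/8+O(n^{3/2})$.
\end{theorem}

We first reduce to normal matrices. For those, we build an almost contractive
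polytope that takes care of $t$ coordinate directions, and we handle the other
directions by induction.

\begin{lemma}\label{lem:normal}
Let $\cA$ be the set of real $n\times n$ matrices with spectrum in a given open
subset of $\C$. If the normal matrices in $\cA$ have an $s$-selection, then so
does $\cA$.
\end{lemma}
\begin{proof}
The real normal matrices form a real algebraic set. Such a set is locally
compact and locally contractible, so there is a retraction $r$ of an open
neighborhood onto it~\cite[IV.8]{Dold}. Let $K$ be the given selection. Let
$\mathcal U$ be the set of $M$ such that $r(M)$ is defined, lies in $\cA$, and
$K(r(M))$ is contractive for $M$. This set is open and contains all normal
matrices in $\cA$.

For $M\in\cA$ and $\epsilon>0$, minimize
\[
 f(Q)=\tr(QMQ^{-1}M^T)+\epsilon\tr(Q+Q^{-1})
\]
over positive definite $Q$. The condition $f(Q)\le f(I)$ confines $Q$ to a
compact set of positive definite matrices, locally uniformly in $(M,\epsilon)$.
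Any two distinct positive definite matrices lie on a curve $S^Te^{\tau D}S$,
with $S$ invertible and $D=\mathrm{diag}(d_i)\ne0$. Along this curve $f$ equals
\[
 \sum_{i,j}(SMS^{-1})_{ij}^2\,e^{\tau(d_i-d_j)}
 +\epsilon\sum_i(\alpha_ie^{\tau d_i}+\beta_ie^{-\tau d_i})
\]
with $\alpha_i,\beta_i>0$, which is strictly convex in $\tau$. Hence the
minimizer $Q$ exists, is unique, and is continuous in $(M,\epsilon)$. Put
$T=Q^{1/2}$. The first term of $f(Q)$ is the squared Frobenius norm of
$TMT^{-1}$.

Suppose $M_\nu\to M\in\cA$ and $\epsilon_\nu\to0$. Comparison with each fixed
$Q$ gives
\[
 \limsup_\nu\|T_\nu M_\nu T_\nu^{-1}\|_{\mathrm F}^2
 \le\inf_Q\tr(QMQ^{-1}M^T)\le\sum_i|\lambda_i(M)|^2 .
\]
The last step uses a real Jordan form with arbitrarily small off-diagonal
blocks. So the sequence $T_\nu M_\nu T_\nu^{-1}$ is bounded. Each limit point
has the spectrum of $M$, and is normal by the equality case of Schur's
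inequality. Thus the sequence eventually lies in $\mathcal U$.
Proposition~\ref{prop:small} now gives a continuous $\epsilon(M)$ such that
$TMT^{-1}\in\mathcal U$ for all $M\in\cA$. The required selection is
$T^{-1}K(r(TMT^{-1}))$. \qed
\end{proof}

Next we consider the plane of one simple complex eigenvalue. We will have to
enclose $t$ given vectors of this plane in a contractive polygon, without a
preferred direction to refer to. One regular $2k$-gon per vector would have
total size $kt$. The next lemma achieves $t+k^2$.

\begin{lemma}\label{lem:polygon}
Let $k\ge2$ and $t\ge1$. There is a continuous map $z\mapsto\Omega(z)$ from
$\C^t$ to origin-symmetric convex polygons in $\C$, with $\Omega(0)=\{0\}$,
such that:
\begin{itemize}
\item[(a)] $\Omega(uz)=u\,\Omega(z)$ whenever $|u|=1$;
\item[(b)] $\Omega(z)$ lies between the discs about $0$ of radii $\rho$ and
$(1+k^{-2})\rho$, where $\rho=\max_i|z_i|$;
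\item[(c)] if $z_i=0$ for all $i>N$, then $\Omega(z)$ has size at most $k^2+N$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z\ne0$ and $L=k^2$. Put $\gamma_l=0$ for $1\le l\le L$, and
$\gamma_l=(\bar z_{l-L}/\rho)^{2l}$ for $L<l\le L+t$. On the open unit disc
define $g_{L+t+1}=0$ and
\[
 g_l(w)=w^2\,\frac{\gamma_l+g_{l+1}(w)}{1+\bar\gamma_l\,g_{l+1}(w)} .
\]
By descending induction $|g_l(w)|\le|w|^2$, so these functions are well defined
and jointly continuous in $(z,w)$. Let $d$ be the first index with
$|\gamma_d|=1$. Then $g_d(w)=\gamma_dw^2$. Hence $g_1$ is an even Blaschke
product of degree $2d$, and it vanishes at $0$ to order at least $2L+2$.

By the Herglotz representation, there is a unique probability measure $\mu$ on
the unit circle with
\[
 \frac{1+g_1(w)}{1-g_1(w)}=\int\frac{\zeta+w}{\zeta-w}\,d\mu(\zeta)
 =1+2\sum_{j\ge1}w^j\int\bar\zeta^{\,j}\,d\mu(\zeta).
\]
Its moments are continuous in $z$, so $\mu$ is weakly continuous. The moments
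of orders $1,\dots,2L$ vanish. The measure is supported on the $2d$ solutions
of $g_1(\zeta)=1$, which form $d$ antipodal pairs. Define the Minkowski sum
\[
 \Omega(z)=\frac\pi2\cdot\frac{2L+1}{2L}\,\rho\sum_\zeta\mu(\{\zeta\})\,[-\zeta,\zeta].
\]
Its edges have at most $d$ directions, so its size is at most $d$. This proves
(c), since $d\le L+N$ there. Its support function in a unit direction $u$ is
$\frac{2L+1}{2L}\rho\int\frac\pi2|\re(\bar u\zeta)|\,d\mu(\zeta)$, which shows
continuity at $z\ne0$. The identities
\[
 \frac\pi2|\cos x|=1+\sum_{j\ge1}\frac{2(-1)^{j+1}}{4j^2-1}\cos2jx,
 \qquad \sum_{j>L}\frac2{4j^2-1}=\frac1{2L+1}
\]
place the support function between $\rho$ and $(1+1/L)\rho$. This proves (b),
and continuity at $0$. Finally, replacing $z$ by $uz$ replaces $g_l(w)$ by
$\bar u^{2l-2}g_l(\bar uw)$, again by descending induction. Thus $\mu$ is
rotated by $u$, which proves (a). \qed
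\end{proof}

These polygons are uniformly contractive. Precisely, for every compact
$\Lambda\subset\Sigma_k$ there are $h>0$ and $0<q<1$ such that
\begin{equation}\label{eq:planar}
 (1+h\lambda)\,\Omega_k\subseteq q\,\Omega_k,\qquad
 (1+h\lambda)\,\Omega(z)\subseteq q\,\Omega(z)
 \qquad(\lambda\in\Lambda,\ z\in\C^t).
\end{equation}
For $\Omega_k$ this follows from the description of $\Sigma_k$ as a tangent
cone. For $\Omega(z)$, let $\lambda=a+\iota b$ and $h_\lambda=|a|/|\lambda|^2$.
Then
\[
 |1+h_\lambda\lambda|=|b|/|\lambda|<\cos(\pi/2k)<(1+k^{-2})^{-1},
\]
where the last step uses $\sec x\ge1+x^2/2$. So Lemma~\ref{lem:polygon}(b)
gives a contraction with step $h_\lambda$. Convexity lets us shorten the step,
and compactness gives common values of $h$ and $q$.

The next lemma is the core of the construction. It groups nearby eigenvalues
into clusters. To pass continuously from one clustering to another, we must
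keep the vertices of both for a while. We make this affordable by using a
different range of distances for each of the $t$ coordinate vectors. A given
cluster is then in transition for at most two of them.

\begin{lemma}\label{lem:cluster}
Let $1\le t\le n$. For normal $M\in\cA_{n,k}$ and $\eta>0$ there is a polytope
$C=C(M,\eta)$ of size at most $\frac{kn}4(t+2k+8)$, continuous in $(M,\eta)$,
such that $e_1,\dots,e_t\in2nC$ and
\[
 (I+hM)\,C\subseteq qC+h\eta\,\mathbb B
\]
whenever (\ref{eq:planar}) holds for a set $\Lambda$ containing the spectrum of
$M$.
\end{lemma}
\begin{proof}
List the eigenvalues with multiplicity. For $\rho>0$, link two of them if their
distance is at most $\rho$, and call the connected components
\emph{$\rho$-clusters}. Any two clusters, for any values of $\rho$, are nested
or disjoint. So there are fewer than $2n$ clusters in all.

Put $\epsilon=\eta/(nt)$. For $1\le i\le t$, let $\omega_i(S)$ be the fraction
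of the interval $((i-1)\epsilon,i\epsilon)$ on which $S$ is a $\rho$-cluster.
Let $\Pi_S$ be the orthogonal spectral projection of a cluster $S$, and put
$w_{S,i}=\omega_i(S)\Pi_Se_i\in\C^n$. Averaging over $\rho$ gives
\begin{equation}\label{eq:sum}
 \sum_Sw_{S,i}=e_i,\qquad\sum_S\omega_i(S)\,|S|=n .
\end{equation}
The conjugate $\bar S$ of a cluster is a cluster, and
$w_{\bar S,i}=\overline{w_{S,i}}$. Let $C$ be the convex hull of the following
pieces.
\begin{itemize}
\item[(1)] If $|S|\ge2$, or $S$ is a single real eigenvalue, take
$\{\re(\zeta w_{S,i}):\zeta\in\Omega_k\}$ for each $i$.
\item[(2)] If $S$ is a single eigenvalue in the open upper half-plane, choose a
unit eigenvector $v$, write $w_{S,i}=z_iv$, and take
$\{\re(\zeta v):\zeta\in\Omega(z)\}$. By Lemma~\ref{lem:polygon}(a), this piece
does not depend on the choice of $v$.
\end{itemize}

\emph{Inclusions.} Every $\re w_{S,i}$ lies in $C$, so (\ref{eq:sum}) gives
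$e_i\in2nC$. A cluster with a nonzero weight has diameter less than $\eta$.
Hence $|(M-\lambda I)w_{S,i}|\le\eta$ for $\lambda\in S$. By (\ref{eq:planar}),
$I+hM$ maps each piece of type (1) into $qC+h\eta\mathbb B$, and each piece of
type (2) into $qC$.

\emph{Continuity.} Let $(M_\nu,\eta_\nu)\to(M,\eta)$, and number the
eigenvalues so that they converge. A set $S$ of indices is a $\rho$-cluster
exactly when $\beta_S\le\rho<\delta_S$. Here $\beta_S$ is the least threshold
that connects $S$, and $\delta_S$ is its distance from the other eigenvalues
($\infty$ if there are none). Both are continuous, so the weights
$\omega_i(S)$ converge. If they all tend to zero, the pieces of $S$ shrink to
the origin. Otherwise $S$ is separated from the other eigenvalues of $M$, and
$\Pi_S$ converges. If moreover $|S|=1$, the eigenvalue is simple. For large
$\nu$ it is then real, above the axis, or below the axis, according as its
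limit is, and its unit eigenvectors can be chosen to converge. In all cases
the pieces converge.

\emph{Size.} Let $N_S$ be the number of $i$ with $\omega_i(S)>0$. These $i$ are
consecutive, and all but the first and last have weight $1$. So
$N_S\le2+\sum_i\omega_i(S)$.

If $|S|\ge2$ and $S=\bar S$, each piece of $S$ is a segment. If $|S|\ge2$ and
$S\ne\bar S$, each piece has size at most $k$ and is shared with $\bar S$. In
both cases we charge $kN_S/2$ to $S$. The pieces of a real singleton together
form one segment. For a non-real singleton the positive weights are
$\omega_1,\dots,\omega_{N_S}$, so the piece that it shares with its conjugate
has size at most $k^2+N_S$. We charge $(k^2+N_S)/2$ to every singleton.

The coefficient of $N_S$ in each charge is at most $\min(k/2,\,k|S|/4)$. By
(\ref{eq:sum}), the total is at most
\[
 \frac{k^2n}2+2n\cdot2\cdot\frac k2+\frac k4\sum_{i=1}^t\sum_S\omega_i(S)|S|
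 =\frac{kn}4\,(2k+8+t),
\]
as claimed. \qed
\end{proof}

We now combine the three lemmas.

\begin{proof}[Theorem~\ref{thm:upper}]
We first show that, for $t\le n$, an $s'$-selection $K'$ on $\cA_{n-t,k}$
yields a selection on $\cA_{n,k}$ of size at most $s'+\frac{kn}4(t+2k+8)$. When
$t=n$ we read $s'=0$ and $K'=\{0\}$. By Lemma~\ref{lem:normal} it suffices to
treat normal $M$.

Split $\R^n=\R^t\oplus\R^{n-t}$. Let $M'$ and $M''$ be the lower right and
upper right blocks of $M$. The eigenvalues of $M'$ lie in the numerical range
of $M$, which is the convex hull of the spectrum of $M$. Hence
$M'\in\cA_{n-t,k}$. For $\delta>0$, let $K_0$ be the convex hull of
$\delta K'(M')$ and the points $\pm e_i/2n$, $i\le t$. For $y\in K'(M')$,
\[
 \|(I+hM)\delta y\|_{K_0}=2n\delta h\|M''y\|_1+\|(I+hM')y\|_{K'(M')} .
\]
Near any given $M$, some fixed $h$ keeps the second term below a constant less
than $1$. The sum is then less than $1$ for all small $\delta$. By
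Proposition~\ref{prop:small} we can fix a continuous $\delta(M)$ such that
\begin{equation}\label{eq:old}
 (I+hM)\,\delta K'(M')\subseteq\inte K_0\qquad\mbox{for some }h>0.
\end{equation}

Now $K_0$ contains a ball $r(M)\mathbb B$ with $r$ continuous and positive. Put
\[
 K=\conv\bigl(C(M,\eta)\cup\delta K'(M')\bigr).
\]
By Lemma~\ref{lem:cluster}, $K\supseteq K_0$ for every $\eta$. Near any given
$M$, the same lemma gives $h$ and $q<1$, independent of $\eta$, with
$(I+hM)C\subseteq(q+h\eta/r(M))K$. By Proposition~\ref{prop:small} we can fix a
continuous $\eta(M)$ such that $(I+hM)C\subseteq\inte K$ for some $h>0$. If
$y\in K$ and $y+hMy\in\inte K$, the same holds for all smaller $h>0$. Together
with (\ref{eq:old}), this shows that $K$ is contractive for $M$. It is
continuous in $M$ and has the stated size.

Apply this step in the positive dimensions among $n,n-t,n-2t,\dots$. In the
smallest one, replace $t$ by that dimension. If there are $\ell$ steps, the
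dimensions sum to $\ell(n+t/2)-t\ell^2/2\le(n+t/2)^2/(2t)$. Multiplying by
$\frac k4(t+2k+8)$ gives the bound. \qed
\end{proof}

\section{A Necessary Condition}

We now show that the constant $1/4$, which Theorem~\ref{thm:upper} gives for
$k=2$, cannot be improved.

\begin{theorem}[Necessary size for a continuous $2s$-LI]\label{thm:lower}
Let $n\ge2$ and $m=\lfloor n/2\rfloor$. There is a symmetric negative definite
$n\times n$ matrix $A_0$ such that every continuous $2s$-LI on
$\{OA_0O^T: O\mbox{ orthogonal}\}$ has $s\ge m(m+1)$.
\end{theorem}

Here is the intuition. We take $A_0$ with $m$ double eigenvalues of very
different magnitudes. An invariant with $s$ rows embeds the system in a larger
one, with $s$ modes, that does not expand the infinity-norm. Each of those
modes can serve only one time scale. Once the first $j-1$ eigenplanes are
fixed, the $j$-th still moves in a space of dimension $n-2j+2$, and about that
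many modes are needed to follow it. The difficulty is that the modes can
migrate between time scales as $A$ varies. We deal with this by computing in
the space of all possible limiting arrangements.

All spaces below are compact and metrizable, and $H^*$ is \v Cech cohomology
with rational coefficients. Let $\Gr(W)$ be the space of unoriented $2$-planes
in a real vector space $W$. Let $p\in H^4(\Gr(W))$ be the first Pontryagin
class of its tautological bundle. For a tuple of $m$ planes we have classes
$p_1,\dots,p_m$, and we write $p^a=\prod_jp_j^{a_j}$ and $|a|=\sum_ja_j$ for
$a\in\mathbb Z_{\ge0}^m$. We use four standard facts; see~\cite{Bredon} for the
first three and~\cite{Borel} for the last.
\begin{itemize}
\item[(F1)] If a finite group $G$ acts on $Z$, then pullback identifies
$H^*(Z/G)$ with the invariant part $H^*(Z)^G$.
\item[(F2)] A map $f:Z\to Z'$ has a Leray spectral sequence
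$H^i(Z';R^jf_*\Q)\Rightarrow H^{i+j}(Z)$, and the stalks of $R^jf_*\Q$ are the
groups $H^j$ of the fibers. In particular, $f^*$ is an isomorphism if all
fibers are nonempty and contractible.
\item[(F3)] A class that vanishes on a closed subset vanishes on some closed
neighborhood of it.
\item[(F4)] $H^*(\Gr(\R^r))=\Q[p]/(p^{\lfloor r/2\rfloor})$. Let
$W_1,\dots,W_m$ be real vector bundles of ranks $r_1,\dots,r_m$ over $Z$. By
the Leray--Hirsch theorem, the cohomology of the bundle with fiber
$\prod_j\Gr(W_j)$ is then a free $H^*(Z)$-module. A basis is given by the $p^a$
with $2a_j+2\le r_j$ for all $j$.
\end{itemize}

Fix $s$ and $m$. A \emph{chain} is a sequence of real $s\times s$ matrices with
$\|P_i\|_\infty\le1$ and $P_iP_l=P_lP_i=P_i$ for $i\le l$. Define
\[
 \cW=\Bigl\{\sum_{i=1}^sc_iP_i:\ (P_i)\mbox{ is a chain},\ c_i\ge0,\
 \sum_ic_i\le m+1\Bigr\}.
\]
This set is compact. The matrix $\sum_i c_iP_i$ acts as $c_i+\dots+c_s$ on the
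range of $P_i-P_{i-1}$, where $P_0=0$, and as zero on the range of $I-P_s$. So
$\cW$ consists exactly of the diagonalizable matrices with spectrum in
$[0,m+1]$ whose spectral projections for all intervals $[\tau,\infty)$ have
infinity-norm at most $1$.

The first lemma shows that $\cW$ describes the time scales of a contraction.
For $\|Y\|_\infty\le1$ and $R>1$, put
\[
 J(\tau)=\bigl(I+R^\tau(I-Y)\bigr)^{-1},\qquad
 T_R(Y)=\int_0^{m+1}J(\tau)\,d\tau .
\]
Expanding in powers of $Y$ shows that $J(\tau)$ exists and that
$\|J(\tau)\|_\infty\le1$.

\begin{lemma}\label{lem:scales}
If $\|Y_\nu\|_\infty\le1$ and $R_\nu\to\infty$, then a subsequence of
$T_{R_\nu}(Y_\nu)$ converges to a point of $\cW$.
\end{lemma}
\begin{proof}
For each $\nu$ the matrices $J_\nu(\tau)$ commute. For $\tau<\tau'$ the
resolvent identity gives
\begin{equation}\label{eq:res}
 J_\nu(\tau)J_\nu(\tau')-J_\nu(\tau')
 =\frac{J_\nu(\tau')-J_\nu(\tau)}{R_\nu^{\tau'-\tau}-1}\longrightarrow0 .
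\end{equation}
Pass to a subsequence such that $J_\nu(\tau)\to P(\tau)$ for every rational
$\tau$. The limits commute, and $P(\tau)P(\tau')=P(\tau')$ for $\tau<\tau'$.
Their ranges therefore decrease with $\tau$. Apart from finitely many points,
$(0,m+1)$ splits into open intervals on which the range is constant, with
different ranks on different intervals.

On such an interval, $P(\tau)$ is the identity on the common range, so it is a
projection. Commuting projections with the same range are equal. Hence
$P(\tau)$ has one value $P$ at all rational points of the interval. For any
other $\tau$ in the interval, let $Q$ be a limit point of $J_\nu(\tau)$. Apply
(\ref{eq:res}) with a rational point on each side of $\tau$. This gives
$Q=PQ=QP=P$. So $J_\nu\to P$ on the whole interval.

By dominated convergence, $T_{R_\nu}(Y_\nu)$ tends to the sum of these
projections, weighted by the lengths of their intervals. At most $s$ of them
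are nonzero, and they form a chain. \qed
\end{proof}

Let $G$ be the group of signed $s\times s$ permutation matrices. It acts on
$\cW$ by conjugation. Let $\Delta$ be the space of multisets of $s$ points in
$[0,m+1]$; sorting identifies it with a simplex. For $\sigma\in\Delta$, let
$\cW_\sigma$ be the set of matrices in $\cW$ with spectrum $\sigma$. The next
lemma is where the infinity-norm is essential.

\begin{lemma}\label{lem:acyclic}
For every $\sigma\in\Delta$, the space $H^*(\cW_\sigma)^G$ is $\Q$ in degree
$0$ and vanishes in positive degrees.
\end{lemma}
\begin{proof}
Taking spectral projections identifies $\cW_\sigma$ with the space of chains
$P_1,\dots,P_\ell=I$ of certain fixed ranks $0<r_1<\dots<r_\ell=s$. The
transposes $Q_i=P_i^T$ are projections of norm at most $1$ on $\ell_1^s$.

Call a subspace of $\R^s$ \emph{disjoint} if it has a basis of vectors with
disjoint supports. The range $S$ of a projection $Q$ with $\|Q\|_1\le1$ is
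disjoint. Indeed, let $x\in S$ be nonzero with minimal support. Then
\[
 \|x\|_1=\Bigl\|\sum_ux_uQe_u\Bigr\|_1\le\sum_u|x_u|\,\|Qe_u\|_1\le\|x\|_1 .
\]
So there is no cancellation. For each $u$ with $x_u\ne0$, the vector $Qe_u$ is
therefore nonzero and supported within the support of $x$. By minimality it is
a multiple of $x$. Hence two vectors of minimal support are proportional or
disjointly supported, and such vectors span any subspace. Conversely, suppose
$S$ has a disjointly supported basis, normalized by $\|b\|_1=1$. Then
$x\mapsto\sum_b(\operatorname{sgn}b)^Tx\;b$ is a projection onto $S$ of norm
$1$. This normalized basis is unique up to order and signs.

Let $\mathcal F$ be the space of flags $S_1\subset\dots\subset S_\ell=\R^s$ of
disjoint subspaces of dimensions $r_i$. Taking the ranges of the $Q_i$ gives a
$G$-equivariant map $\cW_\sigma\to\mathcal F$. A point of a fiber is a tuple of
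projections $\pi_i$ from $S_{i+1}$ onto $S_i$, each of norm at most $1$,
through the formula $Q_i=\pi_i\cdots\pi_{\ell-1}$. So each fiber is a product
of nonempty convex sets. By (F2), it suffices to prove the claim for
$\mathcal F$.

The \emph{type} of a flag records the sign patterns of the basis vectors of
each $S_i$, up to an overall sign for each vector. For $i<\ell$, a basis vector
of $S_i$ has the form $b=\sum_lc_lb'_l$, where the $b'_l$ are suitably signed
basis vectors of $S_{i+1}$, $c_l>0$, and $\sum_lc_l=1$. The type determines
which $b'_l$ occur, and their signs. The coefficients are otherwise free. So
the flags of one type are parametrized bijectively by a product of open
simplices, one for each $b$. The parametrization extends continuously to the
closed simplices. If a coefficient vanishes, we still get a flag in
$\mathcal F$, and its type has smaller dimension. Thus the types are the cells
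of a finite CW structure on $\mathcal F$, and $G$ permutes them.

Consider a cell of positive dimension. Take the largest $i$ for which some
basis vector $b$ of $S_i$ has at least two coefficients. Then
$S_{i+1},\dots,S_\ell$ are coordinate subspaces. Choose $u\ne v$ in the support
of $b$. Let $g\in G$ exchange $\operatorname{sgn}(b_u)e_u$ and
$\operatorname{sgn}(b_v)e_v$ and fix the other coordinate vectors. Then $g$
preserves the cell. In its coordinates, $g$ exchanges two coefficients of $b$
and leaves all other coefficients unchanged. So $g$ reverses the orientation of
the cell, and every $G$-invariant cellular cochain vanishes on it.

The cells of dimension zero are the flags of coordinate subspaces, and they
form one orbit. Hence the complex of invariant cochains is $\Q$, in degree $0$.
Over $\Q$, taking invariants commutes with taking cohomology. \qed
\end{proof}

The space of limiting arrangements is
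\[
 \cM=\{(T,E_1,\dots,E_m)\in\cW\times\Gr(\R^s)^m:\
 E_j\subseteq\ker(T-jI)\mbox{ for all }j\}.
\]
The group $G$ acts on $\cM$. It fixes the classes $p_j$, because its action
lifts to the tautological bundles.

\begin{lemma}\label{lem:vanish}
If $2|a|+2m>s$, then $p^a=0$ in $H^*(\cM)$.
\end{lemma}
\begin{proof}
Let $f:\cM/G\to\Delta$ record the spectrum of $T$. For
$c\in\mathbb Z_{\ge0}^m$, let $\Delta_c$ be the closed set of multisets that
contain each $j\in\{1,\dots,m\}$ at least $2c_j+2$ times. It is empty if
$2|c|+2m>s$. Otherwise, deleting the prescribed points identifies it with a
simplex.

The part of $\cM$ over $\sigma$ is a bundle over $\cW_\sigma$ with fiber
$\prod_j\Gr(\ker(T-jI))$. By (F4), (F1) and Lemma~\ref{lem:acyclic}, the
classes $p^c$ with $\sigma\in\Delta_c$ form a basis of $H^*(f^{-1}(\sigma))$.
Every other monomial $p^c$ vanishes there. Indeed, this basis restricts to a
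basis of the cohomology of one fiber $\prod_j\Gr(\ker(T-jI))$, so the
restriction is injective, and the other monomials restrict to zero by (F4). If
that fiber is empty, then so is $f^{-1}(\sigma)$.

The monomials are global classes on $\cM/G$. They therefore define a surjection
from a constant sheaf onto $R^df_*\Q$, whose kernel we have just found at every
stalk. It follows that
\[
 R^df_*\Q\;\cong\bigoplus_{4|c|=d}\Q_{\Delta_c},
\]
where $\Q_{\Delta_c}$ is the constant sheaf on $\Delta_c$, extended by zero.
Each $\Delta_c$ is empty or contractible, so these sheaves have no higher
cohomology. By (F2),
\[
 H^{4|a|}(\cM/G)\;\cong\bigoplus_{|c|=|a|}H^0(\Delta_c)=0 .
\]
Since $p^a$ is $G$-invariant, (F1) gives $p^a=0$. \qed
\end{proof}

It remains to connect $\cM$ with a continuous invariant.

\begin{proof}[Theorem~\ref{thm:lower}]
Since always $s\ge n$, we may assume $m\ge2$. As zero rows can be added, it
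suffices to exclude $s=m(m+1)-1$. Put $a_j=m-j$, so that $2|a|+2m=m(m+1)>s$.

\emph{Choice of $A_0$.} View $\cM$ inside the compact space
$\{T:\|T\|_\infty\le m+1\}\times\Gr(\R^s)^m$. By Lemma~\ref{lem:vanish} and
(F3), $p^a$ vanishes on a closed neighborhood $U$ of $\cM$. We claim that for
all large $R$,
\begin{equation}\label{eq:U}
 (T_R(Y),E_1,\dots,E_m)\in U
\end{equation}
whenever $\|Y\|_\infty\le1$ and $Y$ acts on each plane $E_j$ as the scalar
$1-R^{-j}$. Indeed, $T_R(Y)$ then acts on $E_j$ as the scalar
$\int_0^{m+1}(1+R^{\tau-j})^{-1}d\tau$, which tends to $j$. By
Lemma~\ref{lem:scales}, every sequence of such tuples with $R\to\infty$ has a
subsequence that converges to a point of $\cM$. This proves the claim.

Fix such an $R\ge2$. Let $A_0$ be symmetric, with double eigenvalues
$\log(1-R^{-j})$ for $j=1,\dots,m$, and with one more eigenvalue $-1$ if $n$ is
odd. Let $B$ be the set of its orthogonal conjugates. Taking eigenplanes
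identifies $B$ with the space of tuples $(L_1,\dots,L_m)$ of mutually
orthogonal planes in $\R^n$. This is an iterated Grassmann bundle, in which
$L_j$ is chosen in a space of dimension $n-2j+2\ge2a_j+2$. Repeated use of (F4)
gives $p^a\ne0$ in $H^*(B)$.

\emph{The contradiction.} Suppose $B$ has a continuous $2s$-LI, with polars
$K_A$. Since $F_A$ need not be continuous, we keep all possible choices. Let
\[
 \cZ_0=\{(A,F)\in B\times\R^{s\times n}:\
 \conv(\pm\mbox{rows of }F)=K_A\}.
\]
Continuity of $K_A$ makes $\cZ_0$ compact. The group $G$ acts on the rows of
$F$. Suppose $K_A$ has $r$ pairs of vertices. The fiber of $\cZ_0/G\to B$ over
$A$ consists of the multisets of $s$ points of $K_A/\{\pm1\}$ that contain all
$r$ vertex classes. It is homeomorphic to the space of all multisets of $s-r$
points of $K_A/\{\pm1\}$, which contracts by scaling toward the origin. By (F2)
and (F1), $H^*(B)\to H^*(\cZ_0)$ is injective.

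Next let
\[
 \cZ=\{(A,F,Y):\ (A,F)\in\cZ_0,\ \|Y\|_\infty\le1,\ YF=Fe^A\}.
\]
By invariance, every row of $Fe^A$ lies in $K_A$. It is thus a combination of
the rows of $F$ whose coefficients have absolute sum at most $1$. So the fibers
of $\cZ\to\cZ_0$ are nonempty, and they are convex. By (F2), the pullback of
$p^a$ to the compact space $\cZ$ is nonzero.

On the other hand, by (\ref{eq:U}) the continuous map
\[
 (A,F,Y)\longmapsto(T_R(Y),FL_1,\dots,FL_m)
\]
takes $\cZ$ into $U$. Since $F$ is injective, the $j$-th tautological bundle
pulls back to a bundle isomorphic to $L_j$. So the class $p^a$ on $\cZ$ is
pulled back from $U$, where it is zero. This is a contradiction. \qed
\end{proof}

Since $m(m+1)\ge(n^2-1)/4$, the two theorems combine as follows.

\begin{corollary}
Let $\cA$ contain all symmetric negative definite $n\times n$ matrices. If
$\cA\subseteq\cA_{n,2}$, then $s(\cA)=n^2/4+O(n^{3/2})$. If
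$\cA\subseteq\cA_{n,k}$ for a fixed $k$, then $s(\cA)=\Theta(n^2)$.
\end{corollary}

\begin{example}
Let $n=4$. The family in Theorem~\ref{thm:lower} consists of gradient systems
with one fast plane and one slow plane. Each has an invariant box, which is an
$8$-LI. A continuous choice needs at least $12$ inequalities. More generally
$m(m+1)>n$ for all $n\ge4$. In those dimensions, no change of coordinates that
is continuous in $A$ can make all symmetric stable matrices diagonally dominant
with nonpositive diagonal. \qed
\end{example}

\begin{remark}
Dropping origin symmetry does not remove the quadratic growth. Suppose the
family in Theorem~\ref{thm:lower} has a continuous choice of invariant
polytopes $P_A$, each with at most $N$ facets and with the origin in its
interior. Then $P_A\cap(-P_A)$ is a continuous $2N$-LI, so $N\ge m(m+1)$. \qed
\end{remark}

The ratio $R$ above comes from a compactness argument, and we have no explicit
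bound for it. Some separation of time scales is unavoidable, as the usual
iteration of an Euler step~\cite{BM} shows when combined with
Lemma~\ref{lem:normal}.

\begin{proposition}\label{prop:compact}
Fix a compact subset $\Lambda$ of the open left half-plane. The real
$n\times n$ matrices with spectrum in $\Lambda$ have a continuous $2s$-LI with
$s=O(n\log n)$, where the constant depends only on $\Lambda$.
\end{proposition}
\begin{proof}
Choose $h>0$ and $0<q<1$ so that $\Lambda$ lies in the open disc
$|1+h\lambda|<q^2$. By Lemma~\ref{lem:normal}, it suffices to treat normal $M$
with spectrum in this disc. Then $E=(I+hM)/q$ has Euclidean operator norm less
than $q$. Take the least $N\ge1$ with $q^N\le n^{-1/2}$, and let $K$ be the
convex hull of the points $\pm E^le_i$ for $0\le l<N$ and $1\le i\le n$. We
have $E^Ne_i\in n^{-1/2}\mathbb B\subseteq K$. Hence $(I+hM)K\subseteq qK$, and
$K$ is an $nN$-selection. \qed
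\end{proof}

\section{Conclusion}

We studied linear invariants that depend continuously on the system. For
systems whose eigenvalues satisfy $a+|b|<0$, continuity raises the number of
inequalities in a bounded, origin-symmetric invariant from $2n$ to
$n^2/2+O(n^{3/2})$. Ellipsoidal invariants incur no such cost. Any procedure
that returns invariants of subquadratic size on this whole class must be
discontinuous once $n$ is large.

Three questions remain. For $k\ge3$, our bounds on $s(\cA_{n,k})$ have leading
constants $1/4$ and $k/8$, and we do not know whether the true constant depends
on the sector. If the matrix $F_A$ itself must be continuous, then for stable
matrices with real spectrum the least $s$ lies between $(n^2-1)/4$ and $n^2$,
by Theorem~\ref{thm:lower} and Example~\ref{ex:CH}; its leading constant is
open. Finally, it would be useful to interpolate between
Theorem~\ref{thm:lower} and Proposition~\ref{prop:compact} in terms of the
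ratio of the fastest to the slowest time scale.

\end{document}
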